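# Worst-case limits on choosing the population composition of a sequencing cohort in a fixed number of stages

Claude

*Autonomous unpublished manuscript*

## Introduction

Forecasts of variant discovery are made largely in order to plan sequencing projects. Zou et al. [1] introduced UnseenEst, whose guarantee gains a logarithmic factor over the empirical frequencies. They also observed that a cohort would reveal more variants if its ancestry composition were optimized. The natural procedure is to sequence a pilot, extrapolate, and spend the remaining budget where the forecast is best [2]. We ask how close this procedure, or any other with a fixed number of stages, can come to the best composition. The answer is a limit on every forecasting method used for cohort design in the model of [1].

## Results

There are $d$ populations and a budget of $N$ alleles, to be spent in a fixed number $r$ of stages. As in [1], alleles and variants are independent. Let OPT be the expected number of distinct variants in the best cohort, chosen with knowledge of all frequencies. We consider instances with $\mathrm{OPT}\ge V$, where $V$ is at least a large power of $d$ and $N$ is at least a large multiple of $d\log^2V$. The *shortfall* of a design is the worst-case factor by which it misses OPT.

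If the guarantee must hold with probability at least one half, the smallest possible shortfall has order

$$1+\left(\frac{d}{(\log V)^{r-1}}\right)^{1/r}.$$

Each opportunity to extrapolate is therefore worth one factor of $\log V$ in the number of populations that can be handled. In particular, a pilot followed by a main study can guarantee a constant fraction of OPT if and only if $d=O(\log V)$. This holds whether variants are shared between populations or private to one.

For the expected number of discoveries, sharing changes the answer. With private variants, a design does polynomially better by betting on a random subset of populations. We determine the optimal exponent for every $r$; it is given by a delay recursion. With shared variants, we construct a tree of populations on which this polynomial advantage disappears (Table 1).

| Stages $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
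| With probability at least 1/2, shared or private | 1 | 1/2 | 1/3 | 1/4 |
| In expectation, shared | 1 | 1/2 | 1/3 | 1/4 |
| In expectation, private | 1 | 1/3 | 3/14 | 13/84 |

**Table 1. Optimal exponents.** Under the assumptions above, if $d\to\infty$ and $\log V=d^{o(1)}$, the optimal shortfall is $d^{\,e+o(1)}$, where $e$ is the entry shown.

## Discussion

The lower bounds allow randomization, data-dependent stage sizes and unlimited computation, so a better estimator cannot evade them. They are worst-case statements about many populations, and make no numerical claim about the five ancestry groups in [1]. The bounds in probability match up to constants depending on $r$. The bounds in expectation match up to logarithmic factors for private variants, and up to a factor $\exp(O(\sqrt{\log d\log\log V}))$ for shared variants.

# Supplementary Note

## 1 Preliminaries

**The model.** An *instance* is a finite set of variants $s$ with frequencies $p_{is}\in[0,1)$ in populations $i=1,\dots,d$. An allele from population $i$ carries $s$ with probability $p_{is}$, independently over alleles and variants. The names of the variants are not known in advance. The instance is *private* if each variant has positive frequency in at most one population.

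For $x\in\mathbb Z_{\ge0}^d$, let $Y(x)$ be the number of distinct variants on the first $x_i$ alleles of each population $i$. Write $|x|=\sum_i x_i$, $e_i$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. Put

$$f(x)=\mathbb E\,Y(x)=\sum_s\Big(1-\prod_i(1-p_{is})^{x_i}\Big),\qquad \mathrm{OPT}=\max_{|x|\le N}f(x).$$

**Definition 1.1.** An *$r$-stage design* knows $d,N,V$ and chooses cumulative sample sizes $0=X^0\le X^1\le\dots\le X^r$ with $|X^r|\le N$. The vector $X^j$ may depend on random coins and on the data from earlier stages. The *yield* is $Y=Y(X^r)$.

Throughout, $r$ is fixed, $c$ and $C$ denote positive constants depending only on $r$, and we assume

$$d\ge2,\qquad V\ge d^{C_0},\qquad N\ge C_0\,d\log^2V \tag{A}$$

for a sufficiently large $C_0=C_0(r)$. In particular, $V$ is large.

The exponents for private variants come from the following function.

**Lemma 1.2.** *There is a unique nondecreasing 1-Lipschitz function $\varphi$ on $\mathbb R$, zero on $(-\infty,r-1]$, such that for every $x\ge r-1$ the sequence*

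$$z_1=\varphi(x),\qquad z_{j+1}=z_j+1+\varphi(x)-\varphi(z_j) \tag{1}$$

*has $z_r=x$. Its steps satisfy $z_{j+1}\ge z_j+1$ for $j<r$. There is a unique $a_r$ with $\varphi(a_r)=1$, and $r+1\le a_r\le 2r-1$ for $r\ge2$.*

*Proof.* For any solution, the map $z\mapsto z+1+\varphi(x)-\varphi(z)$ is nondecreasing and sends $x$ to $x+1$. Hence $z_j<x$ for $j<r$, and all steps are at least 1.

Suppose $\varphi$ has been determined up to an integer $m\ge r-1$. For $s\ge\varphi(m)$, run (1) with $s$ in place of $\varphi(x)$ and $\varphi(\min(z_j,m))$ in place of $\varphi(z_j)$. Call the $r$th term $\chi(s)$. Then $\chi$ is continuous, $\chi(s)-s$ is nondecreasing, and $\chi(\varphi(m))=m$. All steps are at least 1, so the truncation has no effect when $\chi(s)\le m+1$. Thus $\varphi=\chi^{-1}$ is the unique extension to $[m,m+1]$. It is strictly increasing and 1-Lipschitz.

Finally, (1) gives $x\le r\varphi(x)+r-1$, so $a_r$ exists and is at most $2r-1$. For $r\ge2$ the sequence for $a_r$ begins $1,3$, so $a_r\ge r+1$. ∎

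We call $(z_1,\dots,z_r)$ the *schedule* of $x$. For $0\le x<r-1$ we define the schedule by $z_j=x-r+j$. It obeys the same recursion, with $z_1\le\varphi(x)$.

**Example 1.3.** We have $a_1=1$ and $a_2=3$. For $r=3$, $\varphi(x)=(x-2)/3$ on $[2,7/2]$, and the schedule of $a_3$ is $1,3,14/3$. For $r=4$, $\varphi(x)=(x-3)/4$ on $[3,13/3]$ and $\varphi(x)=4x/13-1$ on $[13/3,52/9]$. The schedule of $a_4$ is $1,3,5,84/13$.

From now on $\rho=d^{1/a_r}$.

## 2 The Algorithms

The first design spends each stage in proportion to the discoveries credited to each population. Put

$$L=\lfloor(\log V)/200\rfloor,\qquad K=9L,\qquad n=KL,\qquad b=\lfloor N/(3rdn)\rfloor .$$

A *probe* is $Kb$ alleles from one population. A *unit* is $L$ probes, or $nb$ alleles. With the coefficients $c_m$ of Lemma 4.2 below, define

$$\hat g(y)=\sum_{m=1}^K c_m\,Y(mby).$$

This statistic is computed from $y$ probes. It measures, up to constant factors, the value of $y$ units.

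**Algorithm Proportional.**

1. Set $h=L\mathbf 1$, $Z=\mathbf 1$ and $v=0$. Stage 1 sequences $h_i$ probes from each population $i$. Stop if $\hat g(\mathbf 1)\le0$.
2. After each stage $j<r$, do the following.
   - While some $i$ has $Z_i<h_i$ and $\hat g(Z+e_i)\ge(1+1/d)\hat g(Z)$, add $\hat g(Z+e_i)-\hat g(Z)$ to $v_i$, and add $e_i$ to $Z$.
   - Increase each $h_i$ by $\lceil dLv_i/\hat g(Z)\rceil$. Stage $j+1$ sequences these new probes.
3. Let $Z'$ be the sum of the last $d$ vectors added to $Z$, or of all of them if there are fewer. Stage $r$ also sequences $Z'$ units.

Since $\sum_i v_i\le\hat g(Z)$, the probes cost at most $2d$ units per stage. The total is at most $3rd$ units, which is within budget.

The second design is for private instances. Put $\kappa=\lfloor N/(3rd)\rfloor$, and call the numbers $2^\ell\kappa$ with $1\le2^\ell\le d$ *depths*. For real $z\le a_r$, let $\nu(z)$ be the largest depth not exceeding $\kappa\rho^{\max(z,0)}$. Given $\lambda$, population $i$ is *alive at $z$* if $Y(ke_i)\ge\lambda k$ for every depth $k\le\nu(z)$.

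**Algorithm Lottery.**

1. Draw $x$ uniformly from the grid $\{\log_\rho2^\ell:1\le2^\ell\le d\}$, and let $(z_j)$ be its schedule. Draw a uniform integer $q$ with $|q|\le C\log d$. Give the populations independent uniform priorities in $[0,1]$.
2. Include $\kappa$ alleles from every population in stage 1. Afterwards set $\lambda=2^qY(\kappa\mathbf 1)/\kappa$.
3. All populations are candidates in stage 1. The candidates in stage $j>1$ are those selected in stage $j-1$ and alive at $z_{j-1}$.
4. In stage $j$, select the $\lceil d\rho^{-z_j}\rceil$ candidates of smallest priority, or all of them if there are fewer. Bring each to $\nu(z_j)$ alleles.

The cost is at most $(2r+1)d\kappa\le N$.

### 2.1 Performance Guarantees

All three theorems assume (A) and fixed $r$. Put $Q=d/(\log V)^{r-1}$.

**Theorem 2.1.**

*(a) On every instance with $\mathrm{OPT}\ge V$, Algorithm Proportional has $Y\ge c\,\mathrm{OPT}/(1+Q^{1/r})$ with probability at least $1-e^{-V^{0.1}}$.*

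*(b) For every $r$-stage design there is a private instance with $\mathrm{OPT}\ge V$ on which $Y\le C\,\mathrm{OPT}/Q^{1/r}$ with probability at least $3/4$.*

**Theorem 2.2.**

*(a) On every private instance with $\mathrm{OPT}\ge V$, Algorithm Lottery has*
$$\mathbb EY\ge \frac{c\,\mathrm{OPT}}{d^{1/a_r}\log^4d}.$$

*(b) For every $r$-stage design there is a private instance with $\mathrm{OPT}\ge V$ on which*
$$\mathbb EY\le \frac{C\,\mathrm{OPT}\,\log^2d\,\log V}{d^{1/a_r}}.$$

**Theorem 2.3.** *For every $r$-stage design there is an instance, not necessarily private, with $\mathrm{OPT}\ge V$ on which*
$$\mathbb EY\le \mathrm{OPT}\cdot d^{-1/r}\exp\big(C\sqrt{\log d\,\log\log V}\big).$$

## 3 Related works

The closest work is that of Raghunathan, Valiant and Zou [2]. They pose the budget allocation question, prove logarithmic extrapolation for several populations, and study cohort design experimentally. Their guarantees concern prediction error, whereas ours concern the cohort that is chosen. Gravel [3] and Masoero et al. [4] also use forecasts for design.

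Bubeck, Ernst and Garivier [5] prove additive regret bounds for discovery from several sources. Their analysis assumes disjoint supports, and their algorithm adapts after every draw. Coverage problems with restricted samples or rounds are studied under different observation models in [6, 7]. We know of no earlier determination of the shortfall for $r\ge2$, or of its dependence on variant sharing.

Several ingredients are borrowed. The logarithmic prediction horizon is known for one population [8]. Chebyshev estimators and moment-matching lower bounds follow Valiant and Valiant [9] and Wu and Yang [10]. The rule of accepting a relative gain of $1/d$ and keeping the last $d$ acceptances is Kuhnle's [11]. Trying elimination schedules of varying aggressiveness is the idea behind Hyperband [12].

## 4 Proofs of the Guarantees

We first prove concentration, and build an extrapolation that preserves diminishing returns. These give the guarantees for the two algorithms. We then prove an indistinguishability lemma for adaptive sampling, and apply it to private populations and to a tree.

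We use three classical facts about a real polynomial $P$ of degree at most $D$.

- **A. A. Markov** [13]. On an interval of length $\Delta$, $\sup|P'|\le(2D^2/\Delta)\sup|P|$.
- **Bernstein** [13]. If $|P|\le1$ on $[-1,1]$, then $|P|\le(1+\sqrt2)^D$ on the complex unit disc. The same bound follows for each coefficient.
- **Wilhelmsen** [14]. For $P$ in several variables, on a convex body of minimal width $w$, $\sup|\nabla P|\le(4D^2/w)\sup|P|$.

### 4.1 Faithful samples

Call the data *faithful* if $|Y(x)-f(x)|\le V^{-0.4}\mathrm{OPT}$ for each of the following vectors $x$: the vectors $bz$ with $z\in\mathbb Z_{\ge0}^d$ and $|z|\le3rdn$, the vector $\kappa\mathbf 1$, and the vectors $ke_i$ with $k$ a depth.

**Lemma 4.1.** *If $\mathrm{OPT}\ge V$, the data are faithful with probability at least $1-e^{-V^{0.1}}$.*

*Proof.* Each of these $Y(x)$ is a sum of independent indicators with mean at most OPT. By the Chernoff bound, it violates the condition with probability at most $2e^{-V^{0.2}/3}$. By (A), there are at most $e^{V^{0.1}}$ vectors. ∎

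### 4.2 Chebyshev construction

**Lemma 4.2.** *There are $c_1,\dots,c_K$ with $\sum|c_m|\le V^{0.1}$ such that $\psi(u)=\sum_mc_m(1-e^{-mu/n})$ is nondecreasing and concave on $[0,\infty)$, and*
$$\min(u,1)/64\le\psi(u)\le7\min(u,1).$$

*Proof.* Note that $n=(3L)^2$. With $T_{3L}$ the Chebyshev polynomial, put

$$P(v)=\frac{v\,(1-T_{3L}(v))}{n(1-v)}.$$

This polynomial has degree $3L$, with $P(0)=0$, $P(1)=1$, $|P|\le1$ on $[-1,1]$, and $P\ge0$ on $[0,1]$. Markov's polynomial inequality gives $P(e^{-a/n})\ge1-a$. Also $P(e^{-a/n})\le2/(n(e^{a/n}-1))\le2/a$. Define

$$\psi(u)=\int_0^\infty\min(u,a)\,P(e^{-a/n})^3\,da .$$

This function is nondecreasing and concave. The range $a\le1/2$ gives the lower bound. The upper bound follows from $\int_0^\infty\max(1,a)\min(1,8/a^3)\,da<7$.

Write $P^3=\sum_{m=1}^K\gamma_mv^m$. Termwise integration gives the required form with $c_m=(n/m)^2\gamma_m$. Bernstein's bound gives $\sum|c_m|\le2n^2e^K\le V^{0.1}$. ∎

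Let $\theta_{is}=-\log(1-p_{is})$ and

$$g(y)=\sum_mc_mf(mby)=\sum_s\psi\Big(nb\sum_iy_i\theta_{is}\Big).$$

By Lemma 4.2, $g(y)$ is within constant factors of $f(nby)$. Its increments $w_i(y)=g(y+e_i)-g(y)$ are nonnegative and nonincreasing in $y$, so $g$ is subadditive. On faithful data, every value of $\hat g$ used by the algorithm is within $\varepsilon=V^{-0.3}\mathrm{OPT}$ of the corresponding value of $g$.

### 4.3 Analysis of the algorithms

**Proof of Theorem 2.1(a).** Assume the data are faithful, and put $G=\max_{|y|\le d}g(y)$. Rounding an optimal allocation up to whole units uses at most $7rd$ units, so $\mathrm{OPT}\le CG$. Also $g(\mathbf 1)\ge G/d$.

Take the final values of $Z$ and $h$, and set

$$F=\hat g(Z),\qquad y=\lfloor h/L\rfloor\ge\mathbf 1,\qquad W=g(y+Z').$$

Since $F\ge\hat g(\mathbf 1)$, assumption (A) gives $\varepsilon\le F/(9d)$. The design sequences at least $y+Z'$ units, and $W\ge g(\mathbf 1)\ge c\,\mathrm{OPT}/d$. Faithfulness therefore gives $Y\ge cW$.

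If at least $d$ vectors were added to $Z$, then $\hat g(Z-Z')\le F/2$, so $g(Z')\ge F/2-2\varepsilon$. Otherwise $Z=\mathbf 1+Z'$, so $W\ge F-\varepsilon$. In both cases $F\le4W$.

Let $\omega=\max_iw_i(Z+y)$, attained at $i$. By diminishing returns,

$$G\le g(Z+y)+d\omega\le6W+d\omega .$$

If $d\omega\le4F$ we are done. Otherwise every estimated increment of population $i$ during the run is at least $\omega-2\varepsilon\ge\omega/2\ge F/d$. Each execution of the loop therefore ends with $Z_i=h_i$ and $v_i\ge(h_i-1)\omega/2\ge h_i\omega/4$. So each update multiplies $h_i$ by at least $dL\omega/(4F)$, and

$$W\ge g(y)\ge y_i\,\omega\ge\frac\omega2\Big(\frac{dL\omega}{16W}\Big)^{r-1}.$$

Rearranging gives $(d\omega/W)^r\le CQ$. Hence $\mathrm{OPT}\le C(1+Q^{1/r})W$. ∎

**Proof of Theorem 2.2(a).** Condition on faithful data, so that only the design's coins are random.

*A valuable group of populations.* Let $x^*$ be an optimal allocation. Let $k_i$ be the largest depth not exceeding $\max(\kappa,x_i^*d\kappa/N)$. Then $\sum k_i\le2d\kappa$ and $k_i\ge cx_i^*$. By concavity, $\sum_if(k_ie_i)\ge c\,\mathrm{OPT}$.

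Discard the terms smaller than half the average. Every remaining rate $f(k_ie_i)/k_i$ lies between $c\,\mathrm{OPT}/(d^2\kappa)$ and $\mathrm{OPT}/\kappa$. Moreover $c\,\mathrm{OPT}/d\le Y(\kappa\mathbf 1)\le2\,\mathrm{OPT}$. So each of these rates lies in $[2\lambda,4\lambda)$ for some allowed value of $q$.

Group the populations by $q$ and by $k_i$. There are $O(\log^2d)$ groups. Some group therefore has $m^*$ members, of common depth $k^*=\kappa\rho^{z^*}$, with

$$\lambda m^*k^*\ge c\,\mathrm{OPT}/\log^2d,\qquad m^*k^*\le2d\kappa. \tag{2}$$

Its members are alive at $z^*$. Indeed, for each depth $k\le k^*$ concavity gives $f(ke_i)\ge2\lambda k$, and $\lambda k\ge V^{-0.4}\mathrm{OPT}$.

Fix this $q$. Define $\eta$ so that $\eta\lambda d\kappa$ is the largest, over grid points $x$, of the expected yield given $x$. We will show that

$$\eta\lambda d\kappa\ge c\,\lambda m^*k^*/\rho . \tag{3}$$

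The design draws this $q$ and the best $x$ with probability at least $c/\log^2d$. So (2), (3) and Lemma 4.1 prove the theorem. If $\eta\ge1/\rho$, then (3) follows from (2). Assume $\eta<1/\rho$.

*Few populations stay alive.* Let $M(z)$ be the number of populations alive at $z$. We claim that

$$M(z)\le C\eta d\,\rho^{\varphi(z)-z}\qquad(z\le a_r). \tag{4}$$

For $z\le0$ this holds because stage 1 finds at least $\lambda\kappa M(0)$ variants. Suppose it holds for $z\le m$, and take a grid point $x\le m+1$. Its schedule has $z_j\le m$ for $j<r$.

Put $\sigma=c'\rho^{-\varphi(x)}$. If $c'$ is small enough, the recursion (1), the induction hypothesis and $\eta<1/\rho$ give

$$\sigma d\le\frac{d\rho^{-z_1}}{2r},\qquad \sigma M(z_{j-1})\le\frac{d\rho^{-z_j}}{2r}\quad(2\le j\le r).$$

Consider a population alive at $x$, and condition on its priority being at most $\sigma$. The left sides above bound the expected number of candidates ahead of it in each stage. By Markov's inequality and a union bound, it is selected in every stage with probability at least $1/2$. It then contributes at least $\lambda\kappa\rho^x$ variants. Contributions add because the instance is private, so

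$$\eta\lambda d\kappa\ge\tfrac12\sigma M(x)\lambda\kappa\rho^x .$$

This is (4) at $x$. Rounding down to the grid extends it to all $z\le\min(m+1,a_r)$, at the cost of a factor 2. There are at most $2r$ induction steps, so the constant depends only on $r$.

Finally, apply (4) at $z^*$. Since $M(z^*)\ge m^*$ and $\varphi(z^*)\le1$, we obtain (3). ∎

### 4.4 Indistinguishable populations

From now on $D=\lceil4\log V\rceil$ and $\delta=V^{-2}$. A finite measure $H$ on frequency vectors defines a random set of variants: take a Poisson process of intensity $H$, and give its points independent uniform names in $[0,1]$.

**Lemma 4.3.** *Let $H,H'$ have mass at most $V^2$ and be supported on vectors in $[0,\Delta]^d$ that vanish outside a set $I$ of populations, where $\Delta<1$. Suppose they give equal integrals to all monomials of degrees $1,\dots,D$. Add the variants of $H$, or those of $H'$, to an independent random instance. If an adaptive procedure reads at most $k\le D/(8\Delta)$ alleles in total from $I$, its two output laws are within total variation distance $\delta$.*

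*Proof.* Add mass at the zero vector so that both measures have mass $V^2$. Number the alleles read from $I$ in order of reading. Mark each pair of a new variant and an allele number independently with probability $\Delta$. When an allele is read from population $i$, let each variant marked for it appear with probability $p_i/\Delta$, and let the other new variants be absent. This generates the correct law.

Condition on the number of new variants, their names and marks, the data of the other variants, and the procedure's coins. The probability of a transcript is now a product over the new variants. Each factor is the mean of a polynomial in that variant's frequency vector, of degree at most its number of marks. So the two laws coincide unless some variant has more than $D$ marks. That event has probability at most $V^2(ek\Delta/D)^D\le V^2e^{-D}\le\delta$. ∎

We apply the lemma to a design by stopping it just before it would read too many alleles from $I$. Put $t=4V/N$.

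**Lemma 4.4.** *Let $J\le\log V$ and $D\le k_1\le\dots\le k_J\le N\log^2V$. There are Poisson laws for a single population, called types $1,\dots,J,*$, with these properties.*

1. *In every type, the expected number of variants per allele is at most $2t$.*
2. *In type $\ell$, the expected total number of variants is at most $128\,tJDk_\ell$.*
3. *With at most $k_\ell$ alleles, types $\ell$ and $*$ are within total variation distance $\delta$.*
4. *With probability at least $0.99$, a population of type $*$ forces $\mathrm{OPT}\ge V$.*

*Proof.* Put $\Delta_\ell=D/(8k_\ell)$, $\alpha_\ell=\Delta_\ell/(8JD^2)$ and $p_0=\min(1/N,\alpha_J/2)$. Write $[p]$ for the unit point mass at $p$.

Let $P$ have degree at most $D$. By Markov's polynomial inequality, $P$ varies on $[0,\alpha_\ell]$ by at most $\sup_{[0,\Delta_\ell]}|P|/(4J)$. Consequently

$$|P(p)-P(\alpha_\ell)|\le\frac1{3J}\sup_{[\alpha_\ell,\Delta_\ell]}|P|\qquad(0\le p\le\alpha_\ell).$$

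For $\ell=J,J-1,\dots,1$ we construct a signed measure $\zeta_\ell$ on $[\alpha_\ell,\Delta_\ell]$ of norm at most $1/J$. Let $\sigma_\ell$ be the restriction of $[p_0]+\sum_{l>\ell}|\zeta_l|$ to $[0,\alpha_\ell)$. Its mass is at most 2. By the displayed bound and the Hahn–Banach and Riesz theorems, we can choose $\zeta_\ell$ so that

$$\int P\,d\zeta_\ell=\int\big(P(p)-P(\alpha_\ell)\big)\,d\sigma_\ell(p)\qquad(\deg P\le D).$$

Define

$$\mu_*=[p_0]+\sum_l|\zeta_l|,\qquad \mu_\ell=\mu_*-\sigma_\ell+\|\sigma_\ell\|\,[\alpha_\ell]+\zeta_\ell .$$

The restriction of $\mu_*$ to $[0,\alpha_\ell)$ is exactly $\sigma_\ell$. So $\mu_\ell$ is nonnegative and has no mass below $\alpha_\ell$. It equals $\mu_*$ above $\Delta_\ell$ and has the same moments through degree $D$. In particular, its mass is at most 2.

The types are the intensities $t\,\mu(dp)/p$, which have mass at most $2t/p_0\le V^2$. Property 1 is immediate. Property 2 is the bound $2t/\alpha_\ell$, and property 3 follows from Lemma 4.3. For property 4, with probability at least $0.99$ there are at least $t/(2p_0)$ variants of frequency $p_0$. Each is seen in $N$ alleles with probability at least $Np_0/2$, and $tN/4=V$. ∎

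### 4.5 Lower bounds for private variants

Add an empty type $0$, and order the types as $0<1<\dots<J<*$. Under the law $\mathbb P_0$, the populations are private and independent, and their types satisfy $\mathbb P_0(T_i\ge\ell)=\pi_\ell$. Put $k_0=0$ and $\pi_0=1$.

Let $\mathbb P_i$ be the same law with $T_i$ set to $*$. Let $\bar{\mathbb P}$ choose $i$ uniformly and then follow $\mathbb P_i$. Write $\xi_j=X_i^j$ for the sample size of this planted population.

**Lemma 4.5.** *For every design, $1\le j\le r$, $0\le\ell\le J$ and $k>0$,*
$$\bar{\mathbb P}(\xi_{j-1}\le k_\ell,\ \xi_j>k)\le\frac N{d\pi_\ell k}+\delta .$$

*Proof.* The event $E_i=\{X_i^{j-1}\le k_\ell,\ X_i^j>k\}$ can be decided by reading at most $k_\ell$ alleles of population $i$. Hence $\mathbb P_0(E_i)\ge\pi_\ell(\mathbb P_i(E_i)-\delta)$. At most $N/k$ of these events occur in any run. Sum over $i$. ∎

**Proof of Theorem 2.1(b).** Take

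$$J=r,\qquad \beta=(d\log V)^{1/r},\qquad \pi_\ell=\beta^{-\ell},\qquad k_\ell=20rN\beta^{\ell-1}/d\quad(\ell\ge1),$$

with no populations of type $*$ under $\mathbb P_0$. Lemma 4.5, applied to each stage, gives $\bar{\mathbb P}(\xi_r>k_r)\le1/20+r\delta$.

When $\xi_r\le k_r$, the yield is at most the total number of variants in the unplanted populations, plus the number on the first $k_r$ alleles of the planted one. This sum has expectation at most

$$d\sum_\ell\beta^{-\ell}\,128\,trDk_\ell+2tk_r\le CV\Big(\frac{\log V}\beta+\frac{\beta^{r-1}}d\Big)=2CVQ^{-1/r}.$$

It exceeds ten times this bound with probability at most $1/10$. So with probability at least $3/4$, both $\mathrm{OPT}\ge V$ and $Y\le CVQ^{-1/r}$. Averaging over instances gives the required fixed instance. ∎

**Proof of Theorem 2.2(b).** Put $J=\lceil\log_2d\rceil$ and $x_\ell=\log_\rho2^\ell$. For $1\le\ell\le J$, take

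$$k_\ell=2^\ell N/d,\qquad \pi_\ell=\rho^{\varphi(x_\ell)-1-x_\ell}.$$

These probabilities are nonincreasing because $\varphi$ is 1-Lipschitz. Give type $*$ to every population with $T_i\ge J$. Since $x_J\ge a_r$, we have $\pi_J\ge1/(2d)$, and so $\mathbb P_0(\mathrm{OPT}\ge V)\ge1/3$.

We first show that

$$\bar{\mathbb P}(\xi_r>k_\ell)\le2r\rho^{-\varphi(x_\ell)}+r\delta\qquad(0\le\ell\le J). \tag{5}$$

This is trivial if $x_\ell\le r-1$. Otherwise let $(z_j)$ be the schedule of $x_\ell$. Put $\ell_0=0$, and let $\ell_j$ be the least positive index with $x_{\ell_j}\ge z_j$, so that $\ell_r=\ell$. By (1), for $1\le j\le r$,

$$k_{\ell_j}\ge N\rho^{z_j}/d,\qquad \pi_{\ell_{j-1}}\ge\tfrac12\rho^{\varphi(x_\ell)-z_j}.$$

Apply Lemma 4.5 to the events $\{\xi_{j-1}\le k_{\ell_{j-1}},\ \xi_j>k_{\ell_j}\}$ and sum over $j$. This gives (5).

Next define $W_{i\ell}$ as follows. It is the total number of variants of population $i$ if $T_i=\ell$, the number on its first $k_\ell$ alleles if $T_i>\ell$, and zero otherwise. Given the type, it is Poisson with mean at most $m_\ell=128\,tJDk_\ell$. Hence $\mathbb E_0(W_{i\ell}-m_\ell)_+\le\sqrt{m_\ell}$. Since $k_J\ge N$,

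$$Y\le\sum_{i}\sum_{\ell=1}^JW_{i\ell}\,\mathbb 1\{T_i\ge\ell,\ X_i^r>k_{\ell-1}\}.$$

The event $X_i^r>k_{\ell-1}$ can be decided by reading at most $k_{\ell-1}$ alleles of population $i$. Lemma 4.4 and (5) therefore give

$$\mathbb E_0Y\le d\sum_\ell\sqrt{m_\ell}+\sum_\ell m_\ell\,d\pi_\ell\big(2r\rho^{-\varphi(x_{\ell-1})}+(r+1)\delta\big).$$

The first sum is at most $V^{0.6}\le V/\rho$. In the second, $k_\ell d\pi_\ell=N\rho^{\varphi(x_\ell)-1}\le2N$ and $\rho^{\varphi(x_\ell)-\varphi(x_{\ell-1})}\le2$. Thus $\mathbb E_0Y\le CVJ^2D/\rho$. Conditioning on $\mathrm{OPT}\ge V$ costs at most a factor 3, and averaging gives a fixed instance. ∎

### 4.6 Proof of Theorem 2.3

We place the populations at the leaves of a tree and hide many rare variants at one leaf. The position of that leaf within a clade stays hidden until the clade as a whole has been sampled heavily. Concentrating the clade's sample on a few of its populations does not help.

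We may assume that $\exp(C\sqrt{\log d\log\log V})<d^{1/r}$ for a large $C$. Otherwise an instance with one nonempty population suffices, since it has $\mathbb EY\le\mathrm{OPT}$. Put

$$R=d^{1/r},\quad J=\Big\lceil\sqrt{\log d/\log D}\Big\rceil,\quad B=\lfloor d^{1/J}\rfloor,\quad \gamma=c_1D^{-6},\quad \Gamma=D^{2J}\gamma^{-J-1},$$

where $c_1$ is a small absolute constant. Both $\Gamma$ and $2^J(JB)^{r-1}$ are $\exp(O(\sqrt{\log d\log\log V}))$. In particular $\Gamma\le R$.

**Pools of variants.** Put $B^J$ populations at the leaves of a $B$-ary tree of depth $J$, and leave the others empty. Give the nodes independent uniform weights $U_v\in[0,1]$. For a leaf $i$ at or below $v$, let $A_v(i)$ be the product of the weights on the path from $v$ to $i$, including both ends. Set $A_v(i)=0$ elsewhere.

For $v$ at depth $l$, let the *pool* $\Pi_v$ be $n_l$ times the law of the vector $\Delta_lA_v$, where

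$$n_l=4V\Gamma\gamma^l/R,\qquad \Delta_l=D^{-2l}R/N .$$

**Lemma 4.6.** *For each child $w$ of $v$ there is a nonnegative measure $\Pi_{v,w}$, of mass $n_l-n_{l+1}$, such that $\Pi_{v,w}+\Pi_w$ and $\Pi_v$ have the same moments of degrees $1,\dots,D$. For each leaf $i$ there is a nonnegative measure $\Pi_i'$, of mass $n_J$, such that $\Pi_i'+4V[e_i/N]$ and $\Pi_i$ have the same moments of degrees $1,\dots,D$. All frequencies are at most $R/N$ and vanish outside the clade of $v$, or of $i$, respectively.*

*Proof.* Let $\mathcal T=\{(y,y'):0\le y'\le y\le1\}$. Let $P$ have degree at most $D$, and put $\|P\|=\sup_{\mathcal T}|P|$. Wilhelmsen's inequality gives $|\nabla P|\le6D^2\|P\|$ on $\mathcal T$. Thus $|P|\ge\|P\|/2$ on a subset of area at least $cD^{-4}$, and

$$\|P\|\le CD^4\int_{\mathcal T}|P|. \tag{6}$$

Iterating the derivative bound in the Taylor expansion at the origin gives $|P(0,y')|\le e^6\|P\|$ for $0\le y'\le D^{-2}$. By Hahn–Banach in $L^1(\mathcal T)$, there is a function $h$ with $|h|\le1$ and

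$$\int_{\mathcal T}Ph=\gamma\,\mathbb E\,P(0,D^{-2}U_w)\qquad(\deg P\le D).$$

Write $A_v=yA+y'A'$, where $(y,y')=(U_v,U_vU_w)$, $A'=A_w/U_w$, and $A$ is the sum of $A_u$ over the other children $u$ of $v$. The pair $(y,y')$ is independent of $(A,A')$ and has density $1/y\ge1$ on $\mathcal T$.

Define $\Pi_{v,w}$ as we defined $\Pi_v$, but with the density $1/y-h\ge0$. A monomial in $yA+y'A'$ of degree at most $D$, averaged over $(A,A')$, is a polynomial of degree at most $D$ in $(y,y')$. So the moments removed, including the mass, are exactly those of $\Pi_w$.

At a leaf, put $y_0=1/(N\Delta_J)$. This is at most 1 because $R\ge\Gamma$. For univariate $P$, Markov's polynomial inequality and (6) give

$$|P(y_0)-P(0)|/y_0\le CD^6\int_0^1|P|.$$

Hence some $h$ with $|h|\le1$ satisfies $\int_0^1Ph=\gamma(P(y_0)-P(0))/y_0$ for all $P$ of degree at most $D$. Define $\Pi_i'$ by replacing the uniform density of $U_i$ with $1-h$. The mass is unchanged. The missing moments are those of an atom at $e_i/N$ of mass $\gamma n_J/y_0=4V$. ∎

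Attach one *terminal* child $i^*$ to each leaf $i$. For any node $v$, start from the root pool and make the replacements of Lemma 4.6 along the path to $v$. Write $\mathbb P_v$ and $\mathbb E_v$ for the resulting random instance. Under $\mathbb P_{i^*}$, population $i$ has a Poisson$(4V)$ number of *rare* variants, each of frequency $1/N$. The expected number of all other variants is $n_0=4V\Gamma/R$.

**Counting what a design can learn.** Call a node *heavy after stage $j$* if $X^j$ assigns more than $N/R$ alleles to its clade. Terminal nodes are never heavy. The *frontier* $\mathcal F_j$ consists of the nodes that are not heavy but whose proper ancestors all are.

Every path from the root to a terminal node meets $\mathcal F_j$ exactly once. There are at most $R$ heavy nodes at each depth, so $|\mathcal F_j|\le3JBR$.

Let $u$ be an ancestor of $v$, possibly $v$ itself, and let $\Phi\in[0,1]$ be a function of $X^1,\dots,X^j$. We can compute $\Phi\,\mathbb 1\{u\in\mathcal F_{j-1}\}$ while reading at most $N/R$ alleles from the clade of $u$. Applying Lemma 4.3 to each replacement between $u$ and $v$ gives

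$$\mathbb E_v[\Phi;\,u\in\mathcal F_{j-1}]\le\mathbb E_u[\Phi;\,u\in\mathcal F_{j-1}]+(J+1)\delta. \tag{7}$$

By (A), these error terms sum to at most 1 over all pairs $(u,v)$.

Put $q_j=\sum_v\mathbb P_v(v\in\mathcal F_j)$, so that $q_0=1$. Each $v\in\mathcal F_j$ has exactly one ancestor in $\mathcal F_{j-1}$. Summing (7) with $\Phi=\mathbb 1\{v\in\mathcal F_j\}$ gives

$$q_j\le3JBR\,q_{j-1}+1 .$$

Now sum (7) with $j=r$, $v=i^*$ and $\Phi=X_i^r/N$. Since $|X^r|\le N$,

$$\sum_i\mathbb E_{i^*}X_i^r/N\le q_{r-1}+1\le C(JBR)^{r-1}.$$

There are $B^J\ge2^{-J}R^r$ leaves, so some leaf $i$ has

$$\mathbb E_{i^*}X_i^r/N\le C\,2^J(JB)^{r-1}/R .$$

For this leaf, let $E$ be the event that the number of rare variants lies in $[2V,8V]$. It has probability at least $1/2$, and it implies $\mathrm{OPT}\ge2V(1-1/e)\ge V$.

The decision to read an allele is made before that allele is seen. So, given an instance in $E$, the expected number of rare variants found is at most $8V/N$ times the expected value of $X_i^r$. Therefore

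$$\mathbb E_{i^*}[Y\mid E]\le2\Big(n_0+\frac{8V}N\,\mathbb E_{i^*}X_i^r\Big)\le\frac{CV}{R}\Big(\Gamma+2^J(JB)^{r-1}\Big).$$

Some instance in $E$ satisfies this bound, which proves the theorem. ∎
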